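# How Large Must the Mirror Be? Tight Limits on Shaping a Low-Rank Bias by Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a regularizer commutes with a reparameterization, training follows a time-dependent mirror flow that stores past regularization. For vectors, weight decay creates a lasting sparsity bias in this way with two parameters per coordinate. We determine the cost of the same mechanism for $d\times d$ matrices when the model prefers no basis. Our main result is a lower bound on the stable rank of every iterate, valid for all smooth commuting pairs, losses and schedules. With fewer than about $(d/k)^k$ parameters, recovering a rank-one matrix takes $\Omega(d^2/k)$ Gaussian measurements, and the minimal nuclear norm can be missed by a factor $\Omega(\sqrt{d/k})$. Moreover, only $O(k)$ total weight decay can be stored, even without commutativity. An explicit model with $(3d/k)^{2k}$ parameters attains all three bounds up to constants. Recovery from $O(d)$ measurements by this mechanism therefore takes $2^{\Theta(d)}$ parameters.

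## 1. Introduction

Explicit regularization and implicit bias meet whenever a penalty $h$ acts on the weights of a reparameterized model $X=g(w)$:
$$\min_{w\in M} f(g(w))+\alpha h(w),\qquad M\subset\mathbb R^D .$$
Jacobs, Zhou and Burkholz (2025, Theorem 3.6) consider pairs $(g,h)$ whose gradient fields commute. Under regularity conditions, they show that gradient flow with a schedule $\alpha_t$ satisfies
$$d\nabla R_{a_t}(X_t)=-\nabla f(X_t)\,dt,\qquad a_t=-\int_0^t\alpha_s\,ds, \tag{1}$$
for a family of Legendre functions $R_a$. For the entrywise product with weight decay, $R_a$ moves from an $L_2$ to an $L_1$ bias, and the change persists after weight decay is switched off.

Their applications to matrix sensing, attention and LoRA call for the matrix analogue, a change from the Frobenius norm to the nuclear norm. There the theory needs commuting measurements or an alignment property, and both single out a basis. One might hope that a better designed pair $(g,h)$ would remove this restriction. The framework leaves much room for design, as it allows arbitrary smooth maps on arbitrary submanifolds.

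We determine what such a design can achieve. Call a model *basis-free* if its architecture, regularizer and initialization respect rotations of $\mathbb R^d$. For commuting basis-free models we find three limits:

| | Every model with $D<((d-2)/k)^k$ | Our model, $D\le(3d/k)^{2k}$ |
|---|---|---|
| Gaussian measurements for rank-one recovery | $\Omega(d^2/k)$ | $O(d^2/k)$ |
| Worst-case nuclear norm over its minimum | $\Omega(\sqrt{d/k})$ | $O(\sqrt{d/k})$ |
| Weight decay stored in $R_a$ | at most $4k$ | at least $k/8$ |

At polynomial size, $k$ is constant. The first two rows are then of the same order as for plain least squares.

**Contributions:**

- We prove that a commuting basis-free model lowers the square root of the stable rank of its accumulated gradient by at most $12\sqrt k$ (Theorem 3.4). This gives the first two rows (Section 4).
- We bound the weight decay that any equivariant architecture can store, without assuming commutativity or an invariant initialization (Theorem 3.7).
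- We construct a model, trained with ordinary weight decay, that attains all three limits (Theorem 5.1).

## 2. Related Work

**Reparameterization and mirror flow.** Amid and Warmuth (2020) and Li et al. (2022) relate reparameterized gradient flow to mirror flow. Li et al. realize every mirror flow through Nash's embedding theorem, and our construction follows their idea of embedding a Hessian metric. They also prove that matrix factorization is not a mirror flow (their Corollary 4.12). Jacobs et al. (2025, Appendix D; 2026) show that deep diagonal products with weight decay fall outside the time-dependent framework. These results test a given architecture. Ours bound all equivariant architectures of a given size. Time-warped mirror flows (Azulay et al., 2021; Vega et al., 2026) form a larger class, which we do not treat.

**Low-rank bias.** Gunasekar et al. (2017) prove a nuclear norm bias of $UU^\top$ for commuting measurements, and Li et al. (2021) refute it in general. Nuclear norm minimization recovers rank-one matrices from $O(d)$ Gaussian measurements (Candès and Plan, 2011), and mirror descent with spectral potentials inherits such guarantees (Wu and Rebeschini, 2021). So good potentials exist, and the obstacle we find is the cost of realizing them by gradient flow.

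**Lower bounds from symmetry.** Algorithms that are invariant under all rotations of feature space cannot exploit sparsity (see Warmuth et al., 2024). That argument does not apply to the much smaller group $SO(d)$, which nuclear norm minimization also respects. Our results are closer in spirit to lower bounds for symmetric extended formulations (Yannakakis, 1991; Kaibel et al., 2012; Fawzi et al., 2015). Geometrically, we bound the dimension of equivariant isometric embeddings, whose existence for compact manifolds is due to Moore and Schlafly (1980).

## 3. Theory: Lower Bounds for Models Without a Preferred Basis

### 3.1 Preliminaries

Let $d\ge4$, and let $\mathbb S^d$ be the symmetric matrices with the Frobenius inner product. Write $X^\circ=X-\frac{\operatorname{tr}X}{d}I$. If $X^\circ\neq0$, define the centered stable rank
$$\operatorname{sr}(X)=\|X^\circ\|_F^2/\|X^\circ\|_{op}^2 .$$
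The letters $c,C$ denote positive absolute constants.

A *model* consists of a smooth submanifold $M\subset\mathbb R^D$, smooth maps $g:M\to\mathbb S^d$ and $h:M\to\mathbb R$, and an initialization $w_0\in M$. Gradients refer to the induced metric, and $g_\xi=\langle\xi,g\rangle$. A *run* is a solution of
$$\dot w_t=-\nabla g_{G_t}(w_t)-\alpha_t\nabla h(w_t)$$
from $w_0$, with $G_t\in\mathbb S^d$ and $\alpha_t\in\mathbb R$ piecewise continuous. We put
$$X_t=g(w_t),\qquad \mu_t=-\int_0^tG_s\,ds .$$
Training on a loss $f$ is the case $G_t=\nabla f(X_t)$.

**Definition 3.1** (Li et al., 2022; Jacobs et al., 2025). A model is *commuting* if all Lie brackets among the fields $\nabla g_\xi$ and $\nabla h$ vanish. It is *regular* if $(g,h)$ is a submersion.

**Definition 3.2.** A model is *equivariant* if a continuous orthogonal representation $\rho$ of $SO(d)$ on $\mathbb R^D$ preserves $M$ and satisfies $g(\rho(O)w)=Og(w)O^\top$. It is *basis-free* if also $h\circ\rho(O)=h$ and $\rho(O)w_0=w_0$ for all $O$.

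Networks built from square weight matrices by sums, products, transposes, traces and spectral functions are equivariant. They are basis-free under weight decay when initialized at multiples of the identity. For outputs that are not symmetric, such as $QK^\top$, we take $g$ to be the symmetric part, which is all that symmetric measurements see.

Given an orthonormal basis of $\mathbb R^d$, let $\Omega_{ij}=e_ie_j^\top-e_je_i^\top$ and $L_{ij}=d\rho(\Omega_{ij})$. The Casimir operator $\Delta=-\sum_{i<j}L_{ij}^2$ does not depend on the basis. Let $\Lambda$ be its largest eigenvalue. We call $\kappa=\Lambda/(d-1)$ the *degree* of the model. For integers $1\le k\le(d-2)/2$, put
$$D_k=\Big(\frac{d-2}{k}\Big)^k .$$

**Lemma 3.3.** If $D<D_k$, then $\kappa\le2k$.

*Proof.* See Appendix A.

### 3.2 Main Result

A low-rank bias has to turn an accumulated gradient $\mu_t$ with a spread-out spectrum into an iterate $X_t$ with a concentrated one. The degree limits how far this can go.

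**Theorem 3.4.** Along every run of a commuting basis-free model, either $X_t^\circ=0$, or $\mu_t^\circ\ne0$ and
$$\sqrt{\operatorname{sr}(X_t)}\ \ge\ \sqrt{\operatorname{sr}(\mu_t)}-8\sqrt\kappa .$$
If $D<D_k$, the subtracted term is at most $12\sqrt k$.

*Proof.* The full argument is in Appendix B. It has three steps. 1) Commutativity expresses the lengths $\|L_{ij}w_t\|$ through the eigenvalues of $X_t$ and $\mu_t$. 2) The commutation relations of the $L_{ij}$ force an inequality among these lengths in every representation of degree $\kappa$. 3) Substituting the first step into the second shows that the two normalized spectra are close.

The theorem needs neither regularity nor completeness of the flows. The regularizer and its schedule do not appear in the bound.

### 3.3 Geometric Interpretation

The first step measures how far the weights move when the iterate is rotated.

**Lemma 3.5.** Along every run of a commuting basis-free model, $X_t$ acts as a scalar on each eigenspace of $\mu_t$. In a common eigenbasis, with eigenvalues $x_i$ of $X_t^\circ$ and $y_i$ of $\mu_t^\circ$,
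$$\|L_{ij}w_t\|^2=2(x_i-x_j)(y_i-y_j). \tag{2}$$

*Proof.* See Appendix B.

If $X_t$ is nearly of rank one, then rotations that fix its top eigenvector barely move the weights. Yet by (2), the cost of turning that eigenvector toward $e_j$ must still depend on $y_j$. Only a representation of high degree can do both.

**Stored regularization.** Rotations also limit the lasting effect. Stored weight decay stretches the metric $\nabla^2R_a$ along rotations, but an equivariant architecture can always rotate its weights at a cost governed by $\Lambda$. The next definition asks for (1) under time-dependent losses, as in Li et al. (2022).

**Definition 3.6.** Let $h=\frac12\|w\|^2$. Let $\mathcal X\subset\mathbb S^d$ be open, convex and rotation invariant, with $g(w_0)\in\mathcal X$. The model *stores a budget $A$ on $\mathcal X$* if there is a smooth function $R_a(X)$ on $[-A,0]\times\mathcal X$, with positive definite Hessian in $X$, such that the following holds. For every piecewise smooth path $(a_t,X_t)$ in this domain that starts at $(0,g(w_0))$ and has $\dot a_t\le0$, the run with
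$$\alpha_t=-\dot a_t,\qquad G_t=-\tfrac{d}{dt}\nabla R_{a_t}(X_t)$$
exists and satisfies $g(w_t)=X_t$.

**Theorem 3.7.** Let an equivariant model store a budget $A$ on $\mathcal X$. Assume one of the following:

(i) $g(w_0)=0$, and $\mathcal X$ contains a traceless $Y\ne0$ such that $g(w)=Y$ implies $\|w\|\ge2\|w_0\|$;

(ii) $M=\mathbb R^D$ and $\mathcal X=\mathbb S^d$.

Then $A\le2\kappa$. In particular, $A\le4k$ if $D<D_k$.

*Proof.* See Appendix B.

Condition (i) says that $\mathcal X$ reaches beyond the scale of the initialization. By (ii), no equivariant architecture on $\mathbb R^D$ stores all budgets on $\mathbb S^d$, whatever its size or initialization. The entrywise product does store them all.

## 4. Analysis: Consequences for Matrix Sensing

A *sensing run* for $Z_1,\dots,Z_m\in\mathbb S^d$ is a run with $G_t\in\operatorname{span}(Z_1,\dots,Z_m)$. This covers every $C^1$ loss that depends only on the measurements $\langle Z_i,X\rangle$, with any labels.

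**Corollary 4.1 (Recovery).** Let the $Z_i$ be independent standard Gaussian vectors in $\mathbb S^d$, and let $m+d\le cd^2/k$. With probability at least $1-2e^{-d}$, every sensing run of every commuting basis-free model with $D<D_k$ satisfies
$$\|X_t-vv^\top\|_F^2\ \ge\ 1-C\,\frac{m+d}{d^2}$$
for all times $t$ and all unit vectors $v$.

The zero matrix has error $1$. For $m=o(d^2)$ below the threshold, no schedule and no stopping rule does noticeably better, even one chosen with knowledge of $v$. Taking $k$ proportional to $d$ shows that recovery from $O(d)$ measurements requires $D=2^{\Omega(d)}$.

**Corollary 4.2 (Type of bias).** Let $r=\lfloor(d-2)/2\rfloor$. There is a single measurement $Z$ with $\|Z\|_{op}=1$, depending only on $d$ and $k$, such that every sensing run of every commuting basis-free model with $D<D_k$ satisfies
$$\|X_t\|_*\ \ge\ \tfrac1{26}\sqrt{r/k}\;|\langle Z,X_t\rangle| .$$

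The least nuclear norm compatible with the same measurement value is $|\langle Z,X_t\rangle|$. Both corollaries are proved in Appendix C.

## 5. Construction: Attaining the Limits with Weight Decay

**Theorem 5.1.** There is an absolute constant $k_0$ with the following property. For every odd $k$ with $k_0\le k\le d/2$, there is a regular, commuting, basis-free model with $D\le(3d/k)^{2k}$, $h=\frac12\|w\|^2$ and $\nabla h(w)=w$, such that:

1) It stores the budget $k/8$ on a set $\mathcal X$ that satisfies condition (i) of Theorem 3.7.

2) Let $f(X)=\frac12\sum_{i=1}^m\langle Z_i,X-X^*\rangle^2$. Let $\alpha_t\ge0$ vanish after a finite time and have integral $A\le k/8$. If $e^{-2A}\le\|X^*\|_*\le1$, then the run exists for all time and converges to an interpolant $X_\infty$ with
$$\|X_\infty\|_*\le C\sqrt{d/k}\,\|X^*\|_* .$$

3) If the $Z_i$ in 2) are independent standard Gaussians, then
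$$\mathbb E\|X_\infty-X^*\|_F\le C\frac{d}{\sqrt{km}}\|X^*\|_* .$$

*Proof.* See Appendix D. The weights are a polynomial of degree at most $2k$ in $d$ variables and two scalars. We replace the operator norm by an $L^{2k}$ norm, an idea we take from Barvinok (2002). The Mazur map $F\mapsto F^k$ yields an explicit embedding of the resulting Hessian metric into a sphere. On the cone over its image, weight decay commutes with $g$.

**Remark 5.2 (Both hypotheses are needed).** The model $UU^\top$ with $U_0=I$ and weight decay is basis-free but not commuting. With one measurement it gives $X_t=\exp(2a_tI+4\mu_t)$, which can be nearly of rank one even when $\operatorname{sr}(\mu_t)$ is of order $d$. In the other direction, a commuting model of polynomial size that is not equivariant can store every budget and attain the minimal nuclear norm as $A\to\infty$ (Appendix D).

## 6. Discussion

Without a preferred basis, the commuting framework obeys one trade-off. At $\log D\asymp k\log(d/k)$, a model can store $\Theta(k)$ weight decay and needs $\Theta(d^2/k)$ measurements. The commuting-measurement and alignment assumptions of Jacobs et al. (2025) therefore cannot be removed by a basis-free redesign of polynomial size. This is consistent with their experiments on Gaussian sensing. It shows that the failure of $UU^\top$ to commute is necessary for low-rank recovery from few measurements.

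Theorem 3.4 assumes an invariant initialization, so it does not cover random ones, while Theorem 3.7 does. Our bounds on $\log D$ match only up to a constant factor. We leave open whether Theorem 3.4 extends to time-warped mirror flows, or to mirror flows that arise from non-commuting fields.

## References

- Amid, E. and Warmuth, M. Reparameterizing mirror descent as gradient descent. NeurIPS, 2020.
- Azulay, S. et al. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML, 2021.
- Barvinok, A. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. Found. Comput. Math., 2002.
- Candès, E. and Plan, Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory, 2011.
- Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
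- Fawzi, H., Saunderson, J. and Parrilo, P. Equivariant semidefinite lifts and sum-of-squares hierarchies. SIAM J. Optim., 2015.
- Gunasekar, S. et al. Implicit regularization in matrix factorization. NeurIPS, 2017.
- Humphreys, J. Introduction to Lie Algebras and Representation Theory. Springer, 1972.
- Jacobs, T., Zhou, C. and Burkholz, R. Mirror, mirror of the flow: how does regularization shape implicit bias? ICML, 2025. arXiv:2504.12883.
- Jacobs, T., Zhou, C. and Burkholz, R. Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064, 2026.
- Kaibel, V., Pashkovich, K. and Theis, D. Symmetry matters for sizes of extended formulations. SIAM J. Discrete Math., 2012.
- Latała, R. Estimates of moments and tails of Gaussian chaoses. Ann. Probab., 2006.
- Li, Z., Luo, Y. and Lyu, K. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
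- Li, Z., Wang, T., Lee, J. and Arora, S. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.
- Moore, J. and Schlafly, R. On equivariant isometric embeddings. Math. Z., 1980.
- Nash, J. The imbedding problem for Riemannian manifolds. Ann. of Math., 1956.
- Vega, C., Molinari, C., Rosasco, L. and Villa, S. Optimization by reparametrization: time-warped mirror flows with singular geometry. arXiv:2610.07040, 2026.
- Vershynin, R. High-Dimensional Probability. Cambridge University Press, 2018.
- Warmuth, M., Kotłowski, W., Jones, M. and Amid, E. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697, 2024.
- Wu, F. and Rebeschini, P. Implicit regularization in matrix sensing via mirror descent. NeurIPS, 2021.
- Yannakakis, M. Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci., 1991.

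## A. Representations of the rotation group

We use two standard facts (Humphreys, 1972, Sections 21–22). An irreducible complex representation of $SO(2r+1)$ has an integer highest weight $\lambda_1\ge\dots\ge\lambda_r\ge0$, and:

- Its Casimir eigenvalue is $\sum_i\lambda_i(\lambda_i+2r+1-2i)$.
- If $\lambda'$ is another such vector whose partial sums are at most those of $\lambda$, then all signed permutations of $\lambda'$ occur as weights.

**Proof of Lemma 3.3.** Write $d=2r+1$ or $d=2r+2$, so that $k\le r$ and $2r\ge d-2$. Restrict $\rho$ to a coordinate subgroup $SO(2r+1)$, and take an irreducible component of its complexification.

If $\sum_i\lambda_i\ge k$, then $\lambda_1+\dots+\lambda_i\ge\min(i,k)$ for all $i$. Every vector with $k$ entries $\pm1$ and the rest zero is then a weight. This gives $D\ge2^k\binom rk\ge(2r/k)^k\ge D_k$, a contradiction. Hence $\sum_i\lambda_i\le k-1$, and the Casimir eigenvalue is at most $k(k+2r-2)\le3kr$.

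For odd $d$ we get $\Lambda\le\frac32k(d-1)$. For even $d$, the Casimir operators of the $d$ coordinate subgroups sum to $(d-2)\Delta$. Thus $\Lambda\le\frac32kd\le2k(d-1)$. ∎

The next lemma is the core of the lower bound. Its norm computation imitates the classical $L^2$ identity for the Gaussian divergence operator.

**Lemma A.1.** Let $w\in\mathbb R^D$ and $\gamma_{ij}=\|L_{ij}w\|^2$. There are vectors $V_2,\dots,V_d$ with
$$2\langle L_{1j}w,V_j\rangle=\sum_{l\ge2}(\gamma_{1j}+\gamma_{jl}-\gamma_{1l}), \tag{3}$$
$$\sum_{j\ge2}\|V_j\|^2\le2\Lambda\sum_{l\ge2}\gamma_{1l}+(d-3)\sum_{2\le j<l}\gamma_{jl}. \tag{4}$$

*Proof.* The $L_{ij}=-L_{ji}$ are skew-symmetric, and $[L_{ij},L_{jl}]=L_{il}$ for distinct $i,j,l$. For such indices put $t_{ijl}=\langle L_{ij}w,L_{li}L_{jl}w\rangle$. Then
$$t_{ijl}+t_{lij}=\langle L_{ij}w,[L_{li},L_{jl}]w\rangle=\gamma_{ij}.$$
Solving this equation together with its two cyclic shifts gives
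$$2t_{ijl}=\gamma_{ij}+\gamma_{jl}-\gamma_{il}. \tag{5}$$

Define $V_j=\sum_{l\ne1,j}L_{l1}L_{jl}w$. Then (3) follows from (5), since the term $l=j$ in (3) is zero.

For (4), fix $j$ and write $u_l=L_{jl}w$. Since $[L_{l1},L_{l'1}]=-L_{ll'}$,
$$\|V_j\|^2=\sum_{l,l'}\langle L_{l'1}u_l,L_{l1}u_{l'}\rangle+\sum_{l\ne l'}\langle u_l,L_{ll'}u_{l'}\rangle ,$$
where $l,l'\notin\{1,j\}$. The terms of the second sum are $t_{ljl'}$. By (5), their total over all ordered distinct triples $j,l,l'\ge2$ is $(d-3)\sum_{2\le j<l}\gamma_{jl}$.

For the first sum, let $\Delta_1=-\sum_{l\ge2}L_{1l}^2$ and $\Delta'=\Delta-\Delta_1$. Both are positive semidefinite, and $\Delta_1$ commutes with every $L_{jl}$ with $j,l\ge2$. By Cauchy–Schwarz, the first sum is at most
$$\sum_{l,l'}\|L_{l'1}u_l\|^2\le\sum_l\langle u_l,\Delta_1u_l\rangle .$$
Summing the right side over $j$ gives $2\langle w,\Delta_1\Delta'w\rangle$. As $\Delta'\preceq\Lambda I$ commutes with $\Delta_1$, this is at most $2\Lambda\langle w,\Delta_1w\rangle=2\Lambda\sum_l\gamma_{1l}$. ∎

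## B. Proofs of Section 3

**Proof of Lemma 3.5.** Let $\Omega$ be skew-symmetric and $L=d\rho(\Omega)$. Equivariance gives $\nabla g_{O\xi O^\top}(\rho(O)w)=\rho(O)\nabla g_\xi(w)$. Differentiate this identity, and the corresponding ones for $g$, $h$ and $\nabla h$, along $O=e^{s\Omega}$:
$$L\nabla g_\xi=\nabla g_{[\Omega,\xi]}+\partial(\nabla g_\xi)\,Lw,\qquad L\nabla h=\partial(\nabla h)\,Lw,$$
$$\partial g\,Lw=[\Omega,g],\qquad\langle\nabla h,Lw\rangle=0 .$$

Write the run as $\dot w_t=F_t(w_t)$ with $F_t=\nabla g_{\dot\mu_t}-\alpha_t\nabla h$. Consider the linear equation
$$\dot v_t=\nabla g_{[\Omega,\dot\mu_t]}(w_t)+\partial F_t(w_t)\,v_t$$
for tangent vectors along the run. The vector $Lw_t$ solves it by the identities above. So does $\nabla g_{[\Omega,\mu_t]}(w_t)$, because commutativity gives $\partial(\nabla g_\xi)F_t=\partial F_t\,\nabla g_\xi$. Both vanish at $t=0$. By Grönwall's inequality,
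$$Lw_t=\nabla g_{[\Omega,\mu_t]}(w_t). \tag{6}$$

It follows that
$$\tfrac d{dt}\langle X_t,[\Omega,\mu_t]\rangle=\langle Lw_t,F_t\rangle-\langle[\Omega,X_t],\dot\mu_t\rangle=0 .$$
So $\operatorname{tr}(\Omega[\mu_t,X_t])=0$ for all skew-symmetric $\Omega$, and $X_t$ commutes with $\mu_t$.

Pairing (6) with $Lw_t$ gives $\|Lw_t\|^2=\langle[\Omega,\mu_t],[\Omega,X_t]\rangle$. For $\Omega=\Omega_{ij}$ in a common eigenbasis, this is (2). Finally, if $y_i=y_j$, then (6) gives $L_{ij}w_t=0$. Hence $[\Omega_{ij},X_t]=0$ and $x_i=x_j$. ∎

**Proof of Theorem 3.4.** Assume $X_t^\circ\ne0$. Then $\mu_t^\circ\ne0$ by Lemma 3.5. Prolonging the run for an arbitrarily short time with a suitable constant $G$ makes the spectrum of $\mu_t$ simple. Both sides of the claim are continuous, so we may assume that it is simple.

*Normalization.* Order the eigenvalues so that $y_1>\dots>y_d$. By (2), $x_1\ge\dots\ge x_d$. Negating both lists preserves (2) and both stable ranks. After reordering, we may thus assume $x_1=\max_j|x_j|$. Let $n=d-1$ and
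$$\hat x=\frac{x}{x_1},\qquad\hat y=\frac{y}{y_1},\qquad\xi_j=\frac{n\hat x_j+1}{d},\qquad\eta_j=\frac{n\hat y_j+1}{d}.$$
Then $\xi_1=\eta_1=1$ and $\sum_{j\ge2}\xi_j=\sum_{j\ge2}\eta_j=0$. For $j\ge2$ we have $0\le1-\xi_j\le2$ and $\eta_j<1$.

Apply Lemma A.1 to the positive multiple $w$ of $w_t$ for which $\gamma_{ij}=(\xi_i-\xi_j)(\eta_i-\eta_j)$. With $P=\sum_{j\ge2}\xi_j\eta_j$,
$$\sum_{l\ge2}\gamma_{jl}=n\xi_j\eta_j+P\quad(j\ge1),\qquad\sum_{2\le j<l}\gamma_{jl}=nP\ge0,$$
$$\sum_{l\ge2}\gamma_{1l}\le2\sum_{l\ge2}(1-\eta_l)=2n .$$

*The spectral inequality.* Equation (3) becomes
$$2\langle L_{1j}w,V_j\rangle=n(2\xi_j\eta_j-\xi_j-\eta_j).$$
This forces $\gamma_{1j}>0$. Otherwise $\xi_j=1$, the left side vanishes, and the right side equals $n(\eta_j-1)\ne0$. Next, note that
$$(2\xi_j\eta_j-\xi_j-\eta_j)^2=(\eta_j-\xi_j)^2+4\xi_j\eta_j\gamma_{1j}.$$
Cauchy–Schwarz therefore gives
$$\frac{(\eta_j-\xi_j)^2}{\gamma_{1j}}+4\xi_j\eta_j\le\frac4{n^2}\|V_j\|^2 .$$
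Sum over $j\ge2$. By (4), the right side sums to at most $16\kappa+4P$, and the terms $4P$ cancel. In the variables $\hat x,\hat y$, what remains is
$$\sum_{j\ge2}\frac{(\hat y_j-\hat x_j)^2}{(1-\hat x_j)(1-\hat y_j)}\le16\kappa .$$

*Conclusion.* Let $B=\|\hat y\|_\infty\ge1$. Every denominator is at most $2(1+B)\le4B^2$, so $\|\hat y-\hat x\|_2\le8B\sqrt\kappa$. Hence
$$\sqrt{\operatorname{sr}(\mu_t)}=\frac{\|\hat y\|_2}{B}\le\|\hat x\|_2+8\sqrt\kappa=\sqrt{\operatorname{sr}(X_t)}+8\sqrt\kappa .$$
The last assertion follows from Lemma 3.3 and $8\sqrt2<12$. ∎

**Proof of Theorem 3.7.** In case (ii), first move $X_t$ to $0$ with $\alpha=0$, and use the endpoint as the initialization. Since $g$ is bounded on balls, (i) then holds. So assume (i). It suffices to bound every smaller budget, so we may also assume that the model stores slightly more than $A$. Write $h_0=h(w_0)$.

*Step 1: how $h$ changes.* Consider a state reached by a run from Definition 3.6, lying over $(a,X)$ with $a\ge-A$. Put $H=\nabla^2R_a(X)$, $K=\partial g\,\partial g^\top$ and $b=\partial g\,\nabla h$. The path may be continued with any $\dot X$ and any $\alpha\ge0$, and then
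$$\dot X=-KG-\alpha b,\qquad G=-H\dot X+\alpha\nabla\partial_aR_a .$$
Comparing coefficients gives $K=H^{-1}$ and $b=-H^{-1}\nabla\partial_aR_a$.

When $\alpha=0$, we get $\dot h=-\langle b,G\rangle=-\langle\nabla\partial_aR_a,\dot X\rangle$. So moving from $0$ to $Y$ at fixed $a=-s$ changes $h$ by
$$\psi_s(Y)=\tfrac d{ds}\big[R_{-s}(Y)-R_{-s}(0)\big],$$
and moving back changes it by $-\psi_s(Y)$.

When $X$ is held fixed and $\alpha>0$, the velocity $\dot w$ is orthogonal to $\nabla g_G$. Then $\alpha\dot h=-\|\dot w\|^2$, so $h$ does not increase.

*Step 2: the potential becomes steep.* Hold $X=0$ until the budget $s$ is spent. Move to $Y$, hold there until the budget $A$ is spent, and return to $0$. Since $h\ge0$ at the end, $\psi_s(Y)\ge\psi_A(Y)-h_0$. Integrating over $s\in[0,A]$ and using convexity gives
$$\langle\nabla R_{-A}(Y),Y\rangle\ge R_{-A}(Y)-R_{-A}(0)\ge R_0(Y)-R_0(0)+A(\psi_A(Y)-h_0).$$
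Every rotation of $Y$ also satisfies (i). From now on, let $Y$ be a Haar-random rotation of the given matrix. It has mean zero, so $\mathbb ER_0(Y)\ge R_0(0)$. With $\bar\psi=\mathbb E\psi_A(Y)$,
$$\mathbb E\langle\nabla R_{-A}(Y),Y\rangle\ge A(\bar\psi-h_0). \tag{7}$$

*Step 3: rotations stay cheap.* Now spend the whole budget $A$ at $X=0$ and then move to $Y$. The endpoint $w$ satisfies
$$4h_0\le h(w)\le h_0+\psi_A(Y).$$
Also $h(w)>0$, because $w=0$ would make $g(w)$ a multiple of $I$. Hence $\bar\psi\ge3h_0$ and $\bar\psi+h_0>0$.

We have $\partial g\,L_{ij}w=[\Omega_{ij},Y]$. Moreover, $\partial g^\top H\,\partial g$ is an orthogonal projection, since $H=K^{-1}$. Thus
$$\sum_{i<j}\big\langle[\Omega_{ij},Y],H[\Omega_{ij},Y]\big\rangle\le\sum_{i<j}\|L_{ij}w\|^2\le2\Lambda\,(h_0+\psi_A(Y)). \tag{8}$$
The mean $\mathbb ER_{-A}(e^{\theta\Omega_{ij}}Ye^{-\theta\Omega_{ij}})$ does not depend on $\theta$. Differentiate twice at $\theta=0$, sum over $i<j$, and use $\sum_{i<j}[\Omega_{ij},[\Omega_{ij},Y]]=-2dY$. This shows that the left side of (8) has mean $2d\,\mathbb E\langle\nabla R_{-A}(Y),Y\rangle$.

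Together with (7), we obtain $dA(\bar\psi-h_0)\le\Lambda(\bar\psi+h_0)$. Since $0<\bar\psi+h_0\le2(\bar\psi-h_0)$, it follows that $A\le2\Lambda/d\le2\kappa$. ∎

## C. Proofs of Section 4

**Proof of Corollary 4.1.** The $Z_i^\circ$ are standard Gaussian in a space of dimension $n'\ge d^2/2$. An $n'\times m$ standard Gaussian matrix has smallest singular value at least $\sqrt{n'}-\sqrt m-\tau$ with probability at least $1-e^{-\tau^2/2}$ (Davidson and Szarek, 2001). Take $\tau=\sqrt{2d}$ and $c$ small. Then, with probability at least $1-e^{-d}$,
$$\Big\|\sum_i\lambda_iZ_i^\circ\Big\|_F\ge\frac d2\qquad\text{for all unit }\lambda\in\mathbb R^m .$$

For unit vectors $\lambda$ and $u$, the variable $u^\top(\sum_i\lambda_iZ_i^\circ)u$ is centered Gaussian with variance at most $1$. Take $\frac14$-nets of the two spheres, of sizes at most $9^m$ and $9^d$. With probability at least $1-e^{-d}$, its absolute value is at most $3\sqrt{m+d}$ on the nets. In that case $\|\sum_i\lambda_iZ_i^\circ\|_{op}\le8\sqrt{m+d}$ for all unit $\lambda$.

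On both events, every sensing run with $X_t^\circ\neq0$ has
$$\sqrt{\operatorname{sr}(\mu_t)}\ge\frac{d}{16\sqrt{m+d}}\ge24\sqrt k ,$$
provided $c$ is small. Theorem 3.4 gives $\sqrt{\operatorname{sr}(X_t)}\ge d/(32\sqrt{m+d})$. Projecting onto traceless matrices,
$$\|X_t-vv^\top\|_F^2\ge\|X_t^\circ\|_F^2-2\|X_t^\circ\|_{op}+1-\frac1d\ge1-\frac1d-\frac1{\operatorname{sr}(X_t)} .$$
If $X_t^\circ=0$, the error is at least $1-1/d$. Both cases give the claim. ∎

**Proof of Corollary 4.2.** Let $\delta=11\sqrt{k/r}$. If $\delta\ge1$, the claim holds for every $Z$ of operator norm one. Otherwise take
$$Z=\operatorname{diag}(1,-1,\delta I_r,-\delta I_r),$$
padded with a zero if $d$ is odd. It is traceless, and $\sqrt{\operatorname{sr}(Z)}\ge15\sqrt k$.

We may assume $X_t^\circ\ne0$. Then $\mu_t$ is a nonzero multiple of $Z$, and Theorem 3.4 gives $\sqrt{\operatorname{sr}(X_t)}\ge3\sqrt k$. By Lemma 3.5, $X_t^\circ$ is diagonal and is scalar on each block of size $r$. Let $T$ be the nuclear norm of these two blocks together, and let $\sigma=\|X_t^\circ\|_{op}$. Then
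$$3\sqrt k\,\sigma\le\|X_t^\circ\|_F\le\sqrt3\,\sigma+T/\sqrt r ,$$
so $\sigma\le T/\sqrt{rk}$. Hence $|\langle Z,X_t\rangle|\le2\sigma+\delta T\le13\sqrt{k/r}\,T$. Finally, $T\le\|X_t^\circ\|_*\le2\|X_t\|_*$. ∎

## D. Proofs of Section 5

**Lemma D.1.** Let $q$ be smooth with positive definite Hessian on an open set $\mathcal U\subset\mathbb S^d$ that contains $0$. Let $\Phi$ embed $\mathcal U$ into the unit sphere of $\mathbb R^D$ with $\|d\Phi\|^2=\frac12\nabla^2q$. Put
$$w(\mu,a)=e^{a+q(\mu)}\Phi(\mu),\qquad Q(\mu,a)=\tfrac14e^{2(a+q(\mu))}.$$
On $M=w(\mathcal U\times\mathbb R)$, define $g=\nabla_\mu Q$, $h=\partial_aQ$ and $w_0=w(0,0)$. This model is regular and commuting, with $h=\frac12\|w\|^2$ and $\nabla h=w$. Its runs are $w_t=w(\mu_t,a_t)$, as long as $\mu_t\in\mathcal U$.

*Proof.* The map $w$ is an embedding, with induced metric
$$\|dw\|^2=e^{2(a+q)}\big((da+dq)^2+\tfrac12\nabla^2q\big)=\nabla^2Q .$$
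In the metric $\nabla^2Q$, the gradients of the partial derivatives of $Q$ are the coordinate fields. These commute and are linearly independent. Finally, $\partial_aQ=\frac12\|w\|^2$ and $\partial_aw=w$. ∎

**Proof of Theorem 5.1.**

*Step 1: the model.* Let $p=2k$ and $z\sim\mathcal N(0,I_d)$. Define
$$\ell_\mu(z)=\frac{z^\top\mu z-\operatorname{tr}\mu}{p},\qquad N(\mu)=\|1+\ell_\mu\|_{L^p}\ge1,$$
$$q=N^2-1,\qquad\mathcal U=\{N^2<k/4\}.$$
Let $F=(1+\ell_\mu)/N$. Then $u=F^k$ is a unit vector in the space $\mathcal P$ of polynomials of degree at most $2k$, with the Gaussian $L^2$ inner product.

Differentiation gives $dN=\mathbb E[F^{p-1}d\ell]$ and $du=kF^{k-1}(d\ell-F\,dN)/N$. With $S=\mathbb E[F^{p-2}(d\ell)^2]-dN^2$, we obtain
$$\|du\|^2=\frac{k^2}{N^2}S,\qquad N\nabla^2N=(p-1)S .$$
In particular, $S\ge0$. With $\beta=(2k-1)/k^2$,
$$\tfrac12\nabla^2q=dN^2+\beta N^2\|du\|^2\ge\mathbb E[F^{p-2}(d\ell)^2].$$
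The right side is positive definite on all of $\mathbb S^d$, since $F$ is a nonzero polynomial.

On $\mathcal U$ we have $\beta N^2<\frac12$. Define
$$\Phi=\Big(\sqrt\beta\,Nu,\ \sqrt{1-\beta N^2}\,e^{i\varphi(N)}\Big)\in\mathcal P\oplus\mathbb C ,$$
where $\varphi(1)=0$ and $\varphi'>0$ is determined by
$$\frac{\beta}{1-\beta N^2}+(1-\beta N^2)\,\varphi'(N)^2=1 .$$
The first term is below $4/k<1$, so $\varphi$ exists and is smooth. Then $\|\Phi\|=1$ and
$$\|d\Phi\|^2=dN^2+\beta N^2\|du\|^2=\tfrac12\nabla^2q .$$

The first component of $\Phi$ determines $N$ and $(1+\ell_\mu)^k$ continuously. For odd $k$, the $k$-th power is injective and proper on polynomials of degree at most two. So $\Phi$ is an embedding, and Lemma D.1 applies with
$$D=\binom{d+2k}{2k}+2\le(3d/k)^{2k}.$$
The action $P(z)\mapsto P(O^\top z)$ on $\mathcal P$, with the trivial action on $\mathbb C$, makes the model basis-free. Also $\|w_0\|=1$ and $g(w_0)=0$.

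*Step 2: the norm.* For $p\ge2$, the Gaussian chaos estimate (Latała, 2006, after symmetrization) states that
$$\|z^\top\mu z-\operatorname{tr}\mu\|_{L^p}\asymp\sqrt p\,\|\mu\|_F+p\|\mu\|_{op}$$
with absolute constants. Let $\|\cdot\|_{(k)}$ be the norm dual to $\mu\mapsto\|\ell_\mu\|_{L^p}$. Then
$$\|X\|_{(k)}\asymp\min_{X=X'+X''}\big(\|X'\|_*+\sqrt k\,\|X''\|_F\big). \tag{9}$$

The function $N$ is convex and $1$-Lipschitz for $\|\ell_\mu\|_{L^p}$, with $N(0)=1$. Hence $\|\nabla N\|_{(k)}\le1$ and $\langle\nabla N,\mu\rangle\ge N-1$. For $X=\nabla_\mu Q=4QN\nabla N$ we get
$$\|X\|_{(k)}\le4QN,\qquad\langle X,\mu\rangle\ge4QN(N-1),\qquad\|\ell_\mu\|_{L^p}\le N+1 . \tag{10}$$

*Step 3: storage.* The function $Q(\cdot,a)$ is superlinear with positive definite Hessian. Its conjugate $R_a$ is therefore a smooth Legendre function on $\mathbb S^d$, and $\nabla R_0(0)=0$.

Let $\mathcal X=\{\|X\|_{(k)}<k\}$. Take $X\in\mathcal X$, $a\ge-k/8$ and $\mu=\nabla R_a(X)$. If $N^2\ge k/5$, then for $k_0$ large, (10) gives $\|X\|_{(k)}\ge\frac23e^{3k/20-2}>k$, a contradiction. So $\mu\in\mathcal U$, and Lemma D.1 shows that the model stores $k/8$ on $\mathcal X$.

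By (10), $\|w\|<2$ implies $\|g(w)\|_{(k)}<2\sqrt k$. Any traceless $Y$ with $\|Y\|_{(k)}=k/2$ thus satisfies condition (i). This proves 1).

*Step 4: convergence.* Let $\nu=\|X^*\|_{(k)}\le C\|X^*\|_*\le C$ and $W=Q-\langle\mu,X^*\rangle$. Along the run, $\dot W=-2f-\alpha h\le0$, and $W=\frac14$ initially. Hence
$$e^{2(N^2-1-A)}\le1+4\nu(N+1).$$
For $k\ge k_0$ this fails at $N^2=k/5$. So $\mu_t$ stays in a compact subset of $\mathcal U$, and the run exists for all time.

After the switch-off, $f(X_t)$ is nonincreasing and integrable, so it tends to zero. Every limit point of $\mu_t$ is then a critical point of the strictly convex function $W(\cdot,-A)$ on $\operatorname{span}(Z_i)$. Thus $\mu_t$ converges to some $\mu_\infty$, and $X_\infty$ interpolates.

*Step 5: the limit.* Since $\mu_\infty\in\operatorname{span}(Z_i)$, we have
$$\langle X_\infty,\mu_\infty\rangle=\langle X^*,\mu_\infty\rangle\le\nu(N+1).$$
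If $N\ge2$ at the limit, then (10) gives $\|X_\infty\|_{(k)}\le3\nu$. If $N<2$, it gives $\|X_\infty\|_{(k)}\le2e^{6-2A}$. In both cases $\|X_\infty\|_{(k)}\le C\|X^*\|_*$. Now 2) follows from (9) and $\|X''\|_*\le\sqrt d\,\|X''\|_F$.

For 3), let $B_*$ and $B_F$ be the unit balls of the nuclear and Frobenius norms. The error $X_\infty-X^*$ lies in the kernel of the measurements and in the set
$$\mathcal T=C\|X^*\|_*\,(B_*+k^{-1/2}B_F).$$
The $M^*$ bound (Vershynin, 2018, Theorem 9.4.2) states that this intersection has expected diameter at most $Cm^{-1/2}\,\mathbb E\sup_{X\in\mathcal T}\langle Z_1,X\rangle$. The intersection contains $0$, and
$$\mathbb E\|Z_1\|_{op}+k^{-1/2}\,\mathbb E\|Z_1\|_F\le Cd/\sqrt k .$$
This proves 3). ∎

**The non-equivariant model of Remark 5.2.** Take $\mathcal U=\mathbb S^d$ and $q(\mu)=\log(\frac1d\operatorname{tr}\cosh\mu)\geq0$. Up to a constant, this is $\log\operatorname{tr}\exp$ evaluated at $\mu\oplus(-\mu)$. The Hessian of $\log\operatorname{tr}\exp$ vanishes only along the identity, so $\nabla^2q\succ0$. Moreover, $q(0)=0$, $\|\nabla q\|_*\le1$ and $\|\mu\|_{op}\le q+\log2d$.

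By Nash (1956), every smooth Riemannian $n$-manifold embeds isometrically in dimension $O(n^3)$. Apply this to $\frac12\nabla^2q$, and wind each coordinate line at unit speed along an embedded spiral on a small $2$-sphere. With the squared radii summing to one, this gives a map $\Phi$ for Lemma D.1 with $D$ polynomial in $d$.

Since $\mathcal U=\mathbb S^d$ and $Q(\cdot,a)$ is superlinear, the model stores every budget, and its runs converge as in Step 4. For any interpolant $X^*$, the limit $X_\infty=2Q\nabla q$ satisfies
$$q\,\|X_\infty\|_*\le2Qq\le\langle X_\infty,\mu_\infty\rangle=\langle X^*,\mu_\infty\rangle\le(q+\log2d)\,\|X^*\|_* .$$
If the labels are not all zero, then $\frac12e^{2(q-A)}\ge\|X_\infty\|_*$ is bounded away from zero. So $q\to\infty$ as $A\to\infty$, and $\|X_\infty\|_*$ tends to the minimal nuclear norm. ∎
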